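# On the stability of American option prices in case of arbitrary estimated martingale models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Options with early exercise are priced in estimated models. Suppose we know only that the estimated discounted price process is a martingale, and that its law is within $\delta$ of the true law in the ordinary Wasserstein distance. We consider bounded payoffs which are Lipschitz functions of the path of log prices and, in the American case, continuous in time along true paths. Let the true model be a nondegenerate continuous-time Black-Scholes model, or a smooth nondegenerate local volatility model with constant correlations, in any dimension. We show that the pricing error is then at most a constant times $\sqrt\delta$. The constant does not depend on the exercise dates, nor on the dynamics or the filtration of the estimated model. The order $\sqrt\delta$ is attained in the one-dimensional Black-Scholes model. For a general true martingale model with integrable maximum and trivial initial information, the prices of all such options are stable if and only if the model is complete.

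*AMS classification:* Primary 60G40, 91G20; secondary 60G44, 60F17.

*Key words and phrases:* American options, complete markets, estimated models, optimal stopping, robustness, strong approximation, Wasserstein distance.

## 1 Introduction

Let $S$ be the discounted price process of $d$ assets under the pricing measure. An option which pays the discounted amount $f_t(S)$ when exercised at time $t$ has the price

$$V_0=\sup_\tau \mathbf E f_\tau(S),\tag{1}$$

where $\tau$ runs through the stopping times with values in the set of exercise dates. The option is called Bermudan if this set is finite, and American if it is an interval. In practice the law of $S$ is unknown. One evaluates (1) in an estimated model $\bar S$, for instance by the regression method of Longstaff and Schwartz (2001). Even an exact algorithm then returns the price $\bar V_0$ belonging to $\bar S$.

Fromkorth and Kohler (2012) asked whether this procedure is consistent. They proved that it is, for suitable spline estimates, in Black-Scholes, GARCH and Merton models with converging parameters. Their general result needs a joint construction of true and estimated paths in which the estimated paths do not anticipate the true ones (condition (18) there). Such a construction is available if both models have the same form and are driven by the same noise. For a misspecified or nonparametric model one may know only that the two laws on path space are close.

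In general this is not enough, because an arbitrarily small perturbation of a path can encode its future. Convergence theorems for optimal stopping therefore impose further conditions (cf. Aldous (1981), Lamberton and Pagès (1990), Mulinacci and Pratelli (1998) and Coquet and Toldo (2007)). Quantitative results use adapted Wasserstein distances, which also compare the flows of information (cf. Backhoff-Veraguas et al. (2020), Bartl et al. (2025) and, for sensitivities under a martingale constraint, Sauldubois and Touzi (2024)). Blanchet et al. (2024) and Acciaio, Hou and Pammer (2025) bound adapted distances by ordinary ones, for a fixed number of periods and under regularity conditions on both laws. Rates for particular approximations of Brownian motion were obtained by embedding in Lamberton and Rogers (2000) and Kifer (2006). Hobson and Neuberger (2017) showed how much information about future volatility can be worth to the holder of an American option.

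In this article we assume only that the estimated model is free of arbitrage, in the sense that $\bar S$ is a martingale. It may have jumps, memory and hidden factors. Payoffs are bounded and Lipschitz in the path of log prices, and continuous in time along true paths. Our main result concerns nondegenerate Black-Scholes models and smooth nondegenerate local volatility models with constant correlations. For these true models

$$|\bar V_0-V_0|\le C\,\mathcal W(\bar S,S)^{1/2},$$

where $\mathcal W$ is the ordinary Wasserstein distance on path space. In the Black-Scholes model the bound is attained up to a constant. We are not aware of an earlier rate, with any exponent, for arbitrary martingale approximations in this distance. We also show, under two mild conditions on the true model, that stability without a rate is equivalent to completeness.

The proof has three parts. First, closeness of the laws forces the quadratic variation of the normalized estimated martingale to be within $\mathcal W^{1/2}$ of the Brownian one, in a Hölder norm of order larger than $1/2$. An embedding argument would now lose a second square root, and would be restricted to one dimension. Instead we construct a coupling with Brownian motion whose error is linear in this Hölder norm. This coupling anticipates, so it does not preserve stopping times. The third part is an induction over time scales which nevertheless transfers the bound to optimal stopping.

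Section 2 defines the models and options. Section 3 states the main results, and Section 4 describes a model which attains the bound. Section 5 contains the proofs.

## 2 Definition of the models and of the prices

We take the maturity as the unit of time. The time set $\mathbb T$ is either $[0,1]$ or a finite grid containing $0$ and $1$. Its mesh $h$ is the largest gap of the grid, and $h=0$ if $\mathbb T=[0,1]$. We write $|\cdot|$ for the Euclidean norm of vectors and the operator norm of matrices, and $\|\cdot\|$ for the supremum norm of paths. Logarithms of vectors are taken componentwise.

Fix $s_0\in(0,\infty)^d$. A *model* is a $(0,\infty)^d$-valued càdlàg martingale on $\mathbb T$ which starts at $s_0$, together with its filtration. The true model $S$ carries its natural filtration $(\mathcal F_t)$. The estimated model $\bar S$ may carry any filtration. Their distance is

$$\mathcal W(\bar S,S)=\inf \mathbf E\sup_{t\in\mathbb T}|\bar S_t-S_t|,$$

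where the infimum is over all couplings of the two laws. The filtrations do not enter this distance.

An *option* consists of a nonempty compact set $\mathcal D\subseteq\mathbb T$ of exercise dates and a jointly measurable payoff $(t,x)\mapsto f_t(x)$ with

$$|f_t(x)|\le1,\qquad |f_t(x)-f_t(x')|\le\sup_{s\in\mathbb T,\ s\le t}|\log x_s-\log x'_s|.\tag{2}$$

We also require that $t\mapsto f_t(S)$ is a.s. continuous on $\mathcal D$ in the true model. This is no restriction if $\mathcal D$ is finite. After multiplication by a constant, (2) covers puts on a basket, on a running average or on a running minimum, and capped calls.

The prices $V_0$ and $\bar V_0$ are defined by (1), each with the $\mathcal D$-valued stopping times of the respective filtration.

## 3 Main results

### 3.1 A general martingale model

We call the true model *complete* if the constants and the gains $g\cdot(S_t-S_s)$, with $s<t$ and $g$ bounded and $\mathcal F_s$-measurable, span a dense subspace of $L^1(\mathcal F_1)$. For the relation to the predictable representation property see Jacod and Yor (1977).

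**Theorem 1.** *Let $\mathbb T=[0,1]$. Assume that $\mathbf E\|S\|<\infty$ and that $\bigcap_{t>0}\mathcal F_t$ is trivial. Then the following are equivalent.*

*(a) For every option and every sequence of models $\bar S^{(n)}$ with $\mathcal W(\bar S^{(n)},S)\to0$, the prices $\bar V_0^{(n)}$ converge to $V_0$.*

*(b) The true model is complete.*

*If (b) fails, then (a) fails for an option with two exercise dates and for models with their natural filtrations.*

That (b) implies (a) is in essence known. It combines the compactness method of Lamberton and Pagès (1990) with the link between martingale representation and immersion of filtrations in Brémaud and Yor (1978). The converse shows that in incomplete models, such as Merton and GARCH models, convergence of the laws cannot replace a condition on the flow of information.

### 3.2 Black-Scholes and local volatility models

Let $W$ be a $d$-dimensional Brownian motion with unit variances and nonsingular correlation matrix $\Gamma$, and let

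$$dS^i_t=S^i_t\,\sigma_i(t,\log S^i_t)\,dW^i_t\qquad(i=1,\dots,d).\tag{3}$$

We assume that each $\sigma_i:[0,1]\times\mathbb R\to(0,\infty)$ is bounded, bounded away from zero, and twice continuously differentiable with bounded first and second derivatives. Constant $\sigma_i$ give the Black-Scholes model.

**Theorem 2.** *Let the true model be the restriction of (3) to $\mathbb T$, and let $0<\beta<1/2$. There is a constant $C$, depending only on $\beta$, $d$, $s_0$, $\Gamma$ and the $\sigma_i$, such that for every option and every estimated model*

$$|\bar V_0-V_0|\le C\left(\mathcal W(\bar S,S)^{1/2}+h^\beta\right).$$

*In particular, $|\bar V_0-V_0|\le C\,\mathcal W(\bar S,S)^{1/2}$ if $\mathbb T=[0,1]$.*

The term $h^\beta$ accounts for the incompleteness of (3) when trading is restricted to a grid. We make no claim that its exponent is optimal. The theorem compares prices, and does not assert that a stopping rule which is optimal for $\bar S$ performs well on paths of $S$.

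## 4 Application to a model with a hidden volatility regime

Let $d=1$, $\mathbb T=[0,1]$ and $S_t=s_0\exp(\sigma B_t-\sigma^2t/2)$, with $\sigma>0$ and a standard Brownian motion $B$. We construct a model whose volatility differs from $\sigma$ by order $\kappa$, in a direction known to the holder, but whose law is within order $\kappa^2$ of that of $S$.

Let $0<\kappa\le1/4$, $\chi=\tanh$ and $p(x)=x\chi'(x)-\chi''(x)/2$. Define

$$dO_t=\kappa^{-1}dB_t-\kappa^{-2}O_t\,dt,\qquad u_t=p(O_t)-\sigma\kappa\chi'(O_t),\qquad d\pi_t=(1-\pi_t^2)u_t\,dB_t,$$

with $O_0=\pi_0=0$. Then $u$ is bounded uniformly in $\kappa$, and $\pi$ is a martingale with values in $(-1,1)$. Let $\xi$ be a random sign with $\mathbf E\{\xi\,|\,B\}=\pi_1$. Given $\xi$, the law of $B$ has density $1+\xi\pi_1$ with respect to Wiener measure. By Girsanov's theorem

$$\bar B_t=B_t-\int_0^t(\xi-\pi_s)u_s\,ds$$

is a Brownian motion in the filtration generated by $\xi$ and $B$. This way of hiding a drift is familiar from insider trading models (cf. Back (1992)). The estimated model is

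$$d\bar S_t=\sigma\bar S_t\bigl(1+\kappa(\xi-\pi_t)\chi'(O_t)\bigr)\,d\bar B_t,\qquad \bar S_0=s_0,\tag{4}$$

with its natural filtration. Its volatility stays above $\sigma$ if $\xi=1$ and below $\sigma$ if $\xi=-1$.

Let $P(t,x)$ be the Black-Scholes value of the claim $(1-S_1)^+$. Consider the option

$$\mathcal D=\{1/2,1\},\qquad f_t(x)=P(t,x_t).\tag{5}$$

This is a put which may be handed back at time $1/2$ for its Black-Scholes value. It satisfies (2).

**Theorem 3.** *There are $c,C,\kappa_0>0$, depending only on $\sigma$ and $s_0$, such that for $\kappa\le\kappa_0$ the model (4) and the option (5) satisfy*

$$\mathcal W(\bar S,S)\le C\kappa^2\qquad\text{and}\qquad \bar V_0-V_0\ge c\kappa .$$

By Theorems 2 and 3, the largest pricing error over all options and all models within distance $\delta$ of this Black-Scholes model is of exact order $\sqrt\delta$ as $\delta\to0$. For European claims which are Lipschitz in the price path, the error is $O(\delta)$ by the definition of $\mathcal W$. So the square root is due to early exercise.

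## 5 Proofs

Throughout, $C$ denotes constants which may change from line to line. For a process $Y$, $\|Y\|_p$ is the $L^p$ norm of $\|Y\|$, and $Y^\rho$ is $Y$ stopped at $\rho$.

We enlarge probability spaces by independent random variables without comment. Adding these to a filtration does not change the value of a stopping problem. In Subsections 5.1 and 5.2, filtrations are generated by càdlàg processes on standard Borel spaces, so regular conditional probabilities are available. Couplings which depend on a parameter are chosen measurably. This is possible because the sets of admissible couplings below are compact and have Borel graphs.

### 5.1 An auxiliary lemma

Fix $\alpha\in(1/2,3/4)$, put $\gamma=\alpha-1/2$, and let $q=\lceil2/\gamma\rceil$. For $0<\varepsilon\le1$ define

$$\ell_\varepsilon=\varepsilon^{1/(1-\alpha)},\qquad \theta_\varepsilon(\ell)=\varepsilon(\ell\vee\ell_\varepsilon)^\alpha,\qquad \varphi_\varepsilon(\ell)=\varepsilon(\ell\vee\ell_\varepsilon)^\gamma .$$

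Then

$$\ell_\varepsilon\le\theta_\varepsilon(\ell)\le\ell\vee\ell_\varepsilon,\qquad \theta_\varepsilon(\ell)=\varphi_\varepsilon(\ell)(\ell\vee\ell_\varepsilon)^{1/2}.\tag{6}$$

Let $M$ be a continuous $\mathbb R^d$-valued local martingale with $M_0=0$, and write $\langle M\rangle_t=tI+a_t$. We call $M$ *$\varepsilon$-regular* if a.s.

$$|a_t-a_s|\le\theta_\varepsilon(t-s)\qquad\text{for all }s<t.$$

This is a pathwise condition. Hence the increments of such a martingale after a stopping time are again $\varepsilon$-regular, conditionally on the past. In this subsection and the next, $B$ is a standard $d$-dimensional Brownian motion, and constants depend only on $d$ and $\alpha$ unless indicated.

**Lemma 1.** *Every $\varepsilon$-regular martingale $M$ on $[0,\ell]$, $\ell\le1$, can be coupled with $B$ such that $\|M-B\|_q\le C\varphi_\varepsilon(\ell)$.*

The proof conditions on endpoints and proceeds by induction over scales, in the tradition of Komlós, Major and Tusnády (1975) and Chatterjee (2012). It also uses the classical device of filling up a random variance to a deterministic one (cf. Bolthausen (1982)).

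**Proof.** We drop the index of $\theta$ and $\varphi$. Let $w(\ell)$ be the supremum of the smallest coupling error over all $\varepsilon$-regular martingales on $[0,\ell]$. By the Burkholder-Davis-Gundy (BDG) inequality, $w(\ell)\le C(\ell\vee\ell_\varepsilon)^{1/2}$. So $K=\sup_{\ell\le1}w(\ell)/\varphi(\ell)$ is finite, and it suffices to show $K\le K/2+C$.

*Step 1: improving the endpoint.* Let $0<c<1$ and assume

$$\theta(\ell)\le c^2\ell/2.\tag{7}$$

We construct a coupling on $[0,\ell]$ with

$$\|M-B\|_q\le(4K+C_c)\varphi(\ell),\qquad \|M_\ell-B_\ell\|_q\le(4c^\gamma K+C_c)\varphi(\ell).\tag{8}$$

Put $v=(1+c^2)\ell$, $A=\langle M\rangle$ and $R_t=(vI-A_t)^{-1}$. By (7), $vI-A_t\ge(c^2\ell/2)I$. Let $n_\Sigma$ be the centered normal density with covariance $\Sigma$. For $z\in\mathbb R^d$ set

$$D^z_t=\frac{n_{vI-A_t}(z-M_t)}{n_{vI}(z)},\qquad Y_t=R_t(z-M_t).$$

By Itô's formula $dD^z=D^z\,Y\cdot dM$, and $D^z$ is bounded. So $\mathbf P^z=D^z_\ell\,\mathbf P$ is a probability measure. Integration over $z$ gives

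$$\mathbf P=\int\mathbf P^z\,n_{vI}(z)\,dz .$$

We may thus first draw $z$ from $n_{vI}$ and then draw $M$ from $\mathbf P^z$.

Under $\mathbf P^z$ the process $N_t=M_t-\int_0^t dA_s\,Y_s$ is a martingale with $\langle N\rangle=A$. In particular it is $\varepsilon$-regular. From $dR=R\,dA\,R$ we get $dY=-R\,dN$, and therefore

$$M_t=A_t\frac zv+(vI-A_t)\int_0^tR_s\,dN_s .\tag{9}$$

For continuous paths $\omega$ with $\omega_0=0$ define

$$(L\omega)_t=(v-t)\int_0^t\frac{d\omega_s}{v-s}=\omega_t-(v-t)\int_0^t\frac{\omega_s}{(v-s)^2}\,ds .$$

By (9),

$$M_t-\frac{tz}v-(LN)_t=a_t\frac zv-a_t\int_0^tR\,dN+(v-t)\int_0^t\Bigl(R_s-\frac I{v-s}\Bigr)dN_s .$$

Here $|a_t|\le\theta(\ell)$, $|R_s|\le2/(c^2\ell)$ and $|R_s-I/(v-s)|\le2\theta(\ell)/(c^4\ell^2)$. By the BDG inequality the right-hand side has $\|\cdot\|_q$-norm at most $C_c\theta(\ell)/\sqrt\ell=C_c\varphi(\ell)$.

Put $\ell'=(1-c)\ell$. Under $\mathbf P^z$, couple $N$ with a Brownian motion $B'$, first on $[0,\ell']$ and then, conditionally on the past, on $[\ell',\ell]$. Write $N-B'=E'+E''$, where $E'$ is $N-B'$ stopped at $\ell'$. We have $c\ell\ge\ell_\varepsilon$ by (6) and (7). So the definition of $K$ allows us to achieve

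$$\|E'\|_q\le K\varphi(\ell),\qquad\|E''\|_q\le K\varphi(c\ell)=Kc^\gamma\varphi(\ell).$$

Since $B'$ is a Brownian motion under every $\mathbf P^z$, it is independent of $z$. Hence $B_t=tz/v+(LB')_t$ is a Brownian motion, by (9) in the case $a=0$.

Now $\|L\omega\|\le2\|\omega\|$. If $\omega$ is constant on $[\ell',\ell]$, then also

$$|(L\omega)_\ell|=\frac{v-\ell}{v-\ell'}\,|(L\omega)_{\ell'}|\le2c\|\omega\| .$$

Applying these bounds to $E'$ and $E''$ gives (8).

*Step 2: concatenation.* Choose an integer $b$ with $4b^{1/q}\le b^\gamma/4$, and then $c$ with $4bc^\gamma\le b^\gamma/4$. Let $b\ell\le1$. If (7) fails, then (6) gives

$$w(b\ell)\le C\sqrt b\,(\ell\vee\ell_\varepsilon)^{1/2}\le C\varphi(\ell)\le C\varphi(b\ell).$$

If (7) holds, divide $[0,b\ell]$ into $b$ blocks of length $\ell$. On each block apply Step 1 conditionally on the past of $M$, with fresh randomization. Given the past of both processes, each new Brownian piece has the Wiener law. So the pieces form a Brownian motion.

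The total error is at most the largest error within a block plus the sum of the endpoint errors. Since $\varphi(b\ell)=b^\gamma\varphi(\ell)$, we obtain

$$w(b\ell)\le\bigl((4b^{1/q}+4bc^\gamma)K+C\bigr)\varphi(\ell)\le(K/2+C)\,\varphi(b\ell).\qquad\square$$

### 5.2 A general comparison result

A *reward* is a family $\Psi=(\Psi_t)_{t\in\mathcal D}$, with $\mathcal D$ finite, of functions on continuous paths such that

$$|\Psi_t(\omega)-\Psi_t(\omega')|\le\sup_{s\le t}|\omega_s-\omega'_s|.$$

We allow the holder never to stop, and put $\Psi_\infty=0$. Let $v_M(\Psi)=\sup_\tau\mathbf E\Psi_\tau(M)$, where $\tau$ runs through the $\mathcal D\cup\{\infty\}$-valued stopping times of the filtration of $M$.

For $y\in\mathbb R$, the reward $\Psi+y$ adds $y$ at the finite dates only. The shift is thus paid at most once, and only if the holder stops. This is what prevents errors from accumulating below.

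**Theorem 4.** *Let $M$ be an $\varepsilon$-regular martingale on an interval of length at most one. Then for every reward*

$$|v_M(\Psi)-v_B(\Psi)|\le C\varepsilon,$$

*where $C$ depends only on $d$ and $\alpha$.*

**Proof.** Continuing $M$ by a Brownian motion, we may assume that the interval is $[0,1]$. Now put $b=4^q$, and let $J\ge0$ be the least integer with $b^{-J}\le\ell_\varepsilon$.

By Lemma 1 there is a constant $K'$ such that, for $j\le J$, the number $w_j=K'\varepsilon b^{-j\gamma}$ bounds the coupling error on intervals of length at most $b^{-j}$. We choose $K'$ so large that $w_J$ also bounds $\|M\|_q$ and $\|B\|_q$ on intervals of length $b^{-J}$. Put

$$\zeta_j=K'\varepsilon4^{-j}\ge w_j,\qquad x_j=w_j^q\zeta_j^{1-q}\le K'\varepsilon(4b)^{-j}.$$

Every random variable $\Delta\ge0$ with $\|\Delta\|_q\le w_j$ satisfies

$$\mathbf E\Delta\le\zeta_j,\qquad \mathbf E(\Delta-\zeta_j)^+\le x_j .\tag{10}$$

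Define $\eta_J=2\zeta_J$, $e_J=x_J$ and

$$\eta_{j-1}=2\eta_j+(b+1)\zeta_j,\qquad e_{j-1}=b(2e_j+x_j).$$

Summing geometric series gives $\eta_0+e_0\le C\varepsilon$.

We show by backward induction on $j$ that

$$v_B(\Psi-\eta_j)-e_j\le v_M(\Psi)\le v_B(\Psi+\eta_j)+e_j\tag{11}$$

for all $\varepsilon$-regular martingales on $[0,b^{-j}]$ and all rewards with dates in $(0,b^{-j}]$. The case $j=0$, applied conditionally on the information at time zero, proves the theorem. An exercise date at time zero only adds a maximum with the same constant on both sides.

*Start of the induction.* Let $j=J$, and let $m(y)=\max_{t\in\mathcal D}(\Psi_t(0)+y)^+$, where $0$ is the zero path and $m=0$ if $\mathcal D$ is empty. By (10), for $Z=M$ and for $Z=B$,

$$m(y-\zeta_J)\le v_Z(\Psi+y)\le m(y+\zeta_J)+x_J .$$

For the lower bound use a deterministic time, and for the upper bound use $\Psi_t(Z)\le\Psi_t(0)+\|Z\|$. This gives (11).

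*Induction step.* Assume (11) for some $j\ge1$, and write $\zeta,x,\eta,e$ for the quantities with index $j$. Let $M$ and $\Psi$ be given on $[0,b^{-(j-1)}]$, and put $t_k=kb^{-j}$ for $k=0,\dots,b$.

Let $\bar U_k$ be the conditional value at time $t_k$ of the stopping problem for $M$ with the dates after $t_k$. For a path $\omega$ on $[0,t_k]$, let $U_k(\omega;y)$ be the corresponding value for the reward $\Psi+y$ when $\omega$ is continued by a Brownian motion. The function $U_k$ is nondecreasing in $y$ and 1-Lipschitz in each argument. Using the same Brownian motion and the same stopping time for two initial paths, we also see that

$$U_k(\omega;y)\le U_k(\omega';y+\|\omega-\omega'\|)\le U_k(\omega';y+\zeta)+(\|\omega-\omega'\|-\zeta)^+ .\tag{12}$$

Put $y_k=2\eta+(b+1-k)\zeta$. We claim that

$$\bar U_k\le U_k(M;y_k)+(b-k)(2e+x).\tag{13}$$

For $k=b$ both sides vanish. Suppose that (13) holds for $k+1$. Let

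$$H=U_{k+1}(\cdot\,;y_{k+1}),\qquad H'=U_{k+1}(\cdot\,;y_k).$$

For $t_k\le t\le t_{k+1}$, let $H'_t(\omega)$ be the expectation of $H'$ when $\omega$ is continued from time $t$ by a Brownian motion. This is a 1-Lipschitz function of the path up to time $t$. Write $\mathbf E_t$ for conditional expectation in the filtration of $M$. Dynamic programming and optional stopping give

$$\bar U_k\le(b-k-1)(2e+x)+\mathbf E_{t_k}H(M)+\operatorname*{ess\,sup}_\tau\ \mathbf E_{t_k}\Bigl\{\bigl(\Psi_\tau(M)-\mathbf E_\tau H(M)\bigr)1_{\{\tau<\infty\}}\Bigr\},\tag{14}$$

where $\tau$ takes values in $(\mathcal D\cap(t_k,t_{k+1}])\cup\{\infty\}$.

Apply Lemma 1 conditionally on $[t_k,t_{k+1}]$ and on $[t,t_{k+1}]$. By (10), (12) and $|H-H'|\le\zeta$,

$$\mathbf E_{t_k}H(M)\le H'_{t_k}(M)+x,\qquad |\mathbf E_tH(M)-H'_t(M)|\le2\zeta .\tag{15}$$

Given the past at time $t_k$, the family $(\Psi_t-H'_t+2\zeta)/2$ is a reward for the increments on this block. By (15) and the induction hypothesis (11), the last term in (14) is at most $2e$ plus the Brownian value of

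$$\Psi_t-H'_t+2\zeta+2\eta$$

on the block.

Add $H'_{t_k}(M)$ to this Brownian value. By optional stopping, the sum is the Brownian value of receiving $\Psi+2\zeta+2\eta$ on stopping in the block and $H'$ otherwise. Since $2\zeta+2\eta\le y_k$, it is at most $U_k(M;y_k)$. This proves (13). For $k=0$ we obtain the upper bound in (11) with index $j-1$.

For the lower bound one shows $\bar U_k\ge U_k(M;-y_k)-(b-k)(2e+x)$ in the same way, with $H=U_{k+1}(\cdot\,;-y_{k+1})$ and $H'=U_{k+1}(\cdot\,;-y_k)$. Now (12) gives $\mathbf E_{t_k}H(M)\ge H'_{t_k}(M)-x$, and the second bound in (15) is unchanged. The lower bound in (11) is applied to $(\Psi_t-H'_t-2\zeta)/2$. $\square$

For an arbitrary continuous local martingale $M$ on $[0,1]$ with $M_0=0$, define

$$\rho_\varepsilon=\inf\{t\le1:\ |a_t-a_s|\ge\theta_\varepsilon(t-s)\text{ for some }s\le t\},\qquad\inf\emptyset=\infty .$$

**Corollary 1.** *Let $0<\varepsilon_0\le1$ and assume*

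$$\mathbf P\{\rho_\varepsilon\le1\}\le C_0(\varepsilon_0/\varepsilon)^{3/2}\qquad(\varepsilon_0\le\varepsilon\le1).\tag{16}$$

*Then $|v_M(\Psi)-v_B(\Psi)|\le C(1+C_0)\varepsilon_0$ for every reward bounded by one.*

**Proof.** Let $\varepsilon_j=2^j\varepsilon_0$ for $j=0,\dots,J$, where $1/2<\varepsilon_J\le1$. Let $M^{(j)}$ follow $M$ up to $\rho_{\varepsilon_j}$ and the increments of an independent Brownian motion afterwards. Then $M^{(j)}$ is $\varepsilon_j$-regular. By Theorem 4, $|v_{M^{(0)}}(\Psi)-v_B(\Psi)|\le C\varepsilon_0$.

The processes $M^{(j)}$ and $M^{(j+1)}$ agree up to $\rho_{\varepsilon_j}$. Given the past at that time, both continue as $\varepsilon_{j+1}$-regular martingales. By Theorem 4 their conditional values differ by at most $C\varepsilon_{j+1}$. Dynamic programming gives

$$|v_{M^{(j+1)}}(\Psi)-v_{M^{(j)}}(\Psi)|\le C\varepsilon_{j+1}\mathbf P\{\rho_{\varepsilon_j}\le1\}\le CC_0\varepsilon_02^{-j/2}.$$

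Finally, $|v_M(\Psi)-v_{M^{(J)}}(\Psi)|\le2\mathbf P\{\rho_{\varepsilon_J}\le1\}\le CC_0\varepsilon_0$. Summation proves the assertion. $\square$

### 5.3 Proof of Theorem 1

For a coupling of $\bar S$ and $S$ put $\Delta=\|\bar S-S\|$ and $S_*=\inf_{i,t}S^i_t$. We have $S_*>0$ a.s., and (2) gives

$$\sup_t|f_t(\bar S)-f_t(S)|\le4\min\{1,\Delta/S_*\}.\tag{17}$$

Let $\mathcal D_m$ consist of the largest points of the nonempty sets $\mathcal D\cap[k/m,(k+1)/m]$. Round a stopping time up to $\mathcal D_m$. By (17), its expected payoff changes by at most $8\mathbf E\min\{1,\Delta/S_*\}$ plus the expected modulus of continuity of $t\mapsto f_t(S)$ at $1/m$. The latter tends to zero. So it suffices to prove (a) for finite $\mathcal D=\{t_1<\dots<t_m\}$.

*(b) implies (a).* Choose couplings with $\mathbf E\|\bar S^{(n)}-S\|\to0$. An optimal rule for $S$ stops at the first $t_i$ at which an event in $\mathcal F_{t_i}$ occurs, and at the latest at $t_m$. Approximate these events by cylinder sets whose boundaries have probability zero, and apply the resulting rule to $\bar S^{(n)}$. This shows $\liminf\bar V_0^{(n)}\ge V_0$.

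Let $\tau_n$ be optimal for $\bar S^{(n)}$, and realize it on the space of the coupling. Pass to a subsequence along which $\bar V_0^{(n)}$ tends to its upper limit and $\mathbf P\{\tau_n=t_i\,|\,S\}$ converges weakly* in $L^\infty(\mathcal F_1)$ to some $p_i$. Then $p_i\ge0$ and $\sum_ip_i=1$, and by (17)

$$\limsup_n\bar V_0^{(n)}=\sum_i\mathbf E\{p_if_{t_i}(S)\}.$$

Let $t_i\le s<t$, and let $g$ be a bounded continuous function of finitely many prices up to time $s$. The martingale property gives

$$\mathbf E\bigl\{1_{\{\tau_n=t_i\}}\,g(\bar S^{(n)})\cdot(\bar S^{(n)}_t-\bar S^{(n)}_s)\bigr\}=0 .$$

In the limit we get $\mathbf E\{p_i\,g(S)\cdot(S_t-S_s)\}=0$. This extends to all bounded $\mathcal F_s$-measurable $g$.

Hence $p_i-\mathbf E\{p_i|\mathcal F_{t_i}\}$ is orthogonal to the gains after $t_i$. It is also orthogonal to the constants and to the gains before $t_i$. By completeness it vanishes. So the $p_i$ define a randomized stopping time for $S$, and the upper limit is at most $V_0$.

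*(a) implies (b).* Suppose that the model is incomplete. By the Hahn-Banach theorem there is a nonzero $\mathcal F_1$-measurable $Z$ with $|Z|\le1$ which is orthogonal to the constants and to all gains. Put $\eta=\mathbf EZ^2/8$.

By reverse martingale convergence we can choose $t_1\in(0,1)$ such that $\mathbf E|\mathbf E\{Z|\mathcal F_{t_1}\}|\le\eta$ and $S$ is a.s. continuous at $t_1$. Choose a Lipschitz function $g$ of finitely many log prices with $|g|\le1$ and $\mathbf E|g(S)-Z|\le\eta$. Consider the option which pays $0$ at time $t_1$ or $g$ at time $1$. A positive multiple of it satisfies (2). Its true price is

$$V_0=\mathbf E\bigl(\mathbf E\{g(S)|\mathcal F_{t_1}\}\bigr)^+\le2\eta.$$

Let $\xi$ be a random sign with $\mathbf E\{\xi|S\}=Z$. Given $\xi$, the law of $S$ has density $1+\xi Z$, so $S$ is still a martingale. With an independent symmetric sign $\xi'$ put

$$\bar S_t^{(n)}=S_t\Bigl(1+\frac{(2+\xi)\xi'}n1_{\{t\ge t_1\}}\Bigr)\qquad(n\ge4).$$

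This is a martingale in its natural filtration, and $\mathcal W(\bar S^{(n)},S)\le3\mathbf E\|S\|/n$. The size of its relative jump at $t_1$ reveals $\xi$. Waiting until time $1$ exactly when $\xi=1$ gives

$$\liminf_n\bar V_0^{(n)}\ge\mathbf E\{g(S)(1+Z)/2\}\ge\mathbf EZ^2/2-\eta=3\eta>V_0.\qquad\square$$

### 5.4 Proof of Theorem 2

*Step 1: reduction to a finite grid.* Let $\mathbb T=[0,1]$. Replace $\mathcal D$ by the set $\mathcal D_m$ of Subsection 5.3. Evaluate the payoff on the path which is frozen between the points of a grid containing $\mathcal D_m$ and of mesh at most $1/m$. By (17), each price changes by at most a term tending to zero as $m\to\infty$, plus

$$8\,\mathbf E\min\{1,\Delta/S_*\}\le8\,(\mathbf E\Delta)^{1/2}(\mathbf ES_*^{-1})^{1/2}.$$

Here $\mathbf ES_*^{-1}<\infty$, because the $\sigma_i$ are bounded. So it suffices to treat finite $\mathbb T$.

We may assume $\beta\ge1/4$. Fix $\alpha\in(1/2,1-\beta)$ and put

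$$\delta=\mathcal W(\bar S,S),\qquad \varepsilon_0=\sqrt\delta+h^\beta.$$

We may assume $\varepsilon_0\le1$. Take an optimal coupling, so that $\Delta=\max_{t\in\mathbb T}|\bar S_t-S_t|$ has mean $\delta$. Extend $S$ to a solution of (3) on $[0,1]$, and let $S_*$ refer to this extension. By the Markov property, observing $S$ between the grid points does not change $V_0$.

*Step 2: continuous interpolation.* Replace the filtration of $\bar S$ by the one generated by $\bar S$ and the Snell envelope of the payoff. This does not change $\bar V_0$, and it allows us to work on a standard Borel space.

Let $s<t$ be neighbouring grid points. By the transfer theorem (Kallenberg (2002), Theorem 6.10), we can write $\bar S_t$ as a function of the information at time $s$ and of a Brownian motion on $[s,t]$ independent of that information. This Brownian motion is constructed from the information at time $t$ and fresh independent randomness. Reveal it progressively on $[s,t)$, and reveal the fresh randomness and the remaining information at time $t$.

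We obtain a filtration $(\mathcal G_t)$ which at grid points differs from the previous one only by independent variables. So $\bar V_0$ is unchanged. The martingale $\bar S_t=\mathbf E\{\bar S_1|\mathcal G_t\}$ is positive, and it is continuous by Brownian martingale representation.

Define

$$N^i_t=\int_0^t\frac{d\bar S^i_s}{\bar S^i_s\,\sigma_i(s,\log\bar S^i_s)},\qquad M=\Gamma^{-1/2}N,$$

and let $a$ and $\rho_\varepsilon$ refer to $M$. Put

$$F_i(t,x)=\int_{\log s_0^i}^x\frac{dy}{\sigma_i(t,y)},\qquad \mu_i=-\frac{\sigma_i+\partial_x\sigma_i}2,\qquad\nu_i=\partial_tF_i .$$

The map $F_i(t,\cdot)$ is bi-Lipschitz uniformly in $t$. The function $\mu_i$ is bounded and Lipschitz, and $\nu_i$ is Lipschitz in $x$ with linear growth. By Itô's formula, $\bar X^i_t=F_i(t,\log\bar S^i_t)$ satisfies

$$d\bar X^i_t=dN^i_t+\mu_i(t,\log\bar S^i_t)\,d\langle N^i\rangle_t+\nu_i(t,\log\bar S^i_t)\,dt.\tag{18}$$

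The process $X^i_t=F_i(t,\log S^i_t)$ satisfies the same equation in its own filtration, with $S$ and $W$ in place of $\bar S$ and $N$.

*Step 3: comparison of realized variances.* Let $0<r\le1$ and define

$$\rho=\inf\bigl\{t:\ \mathbf E\{\Delta|\mathcal G_t\}>r\ \text{ or }\ \mathbf E\{S_*|\mathcal G_t\}<2r\bigr\},\qquad\Omega_r=\{\rho>1,\ \Delta\le r\}.$$

By Doob's inequality, all moments of $\Lambda=S_*^{-1}\vee\sup_t\mathbf E\{S_*^{-1}|\mathcal G_t\}$ are bounded by constants. By Jensen's inequality, $\mathbf E\{S_*|\mathcal G_t\}\ge1/\Lambda$. So for every $p\ge2$

$$\mathbf P(\Omega_r^c)\le2\delta/r+C_pr^p .\tag{19}$$

For $t<\rho$ we have $\bar S^i_t\ge\mathbf E\{S_*-\Delta|\mathcal G_t\}\ge1/(2\Lambda)$. If in addition $s\le t\le u$ with $s,u\in\mathbb T$, then

$$|\bar S_t-\bar S_s|=|\mathbf E\{\bar S_u-\bar S_s|\mathcal G_t\}|\le2r+\mathbf E\{|S_u-S_s|\,|\,\mathcal G_t\}.$$

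Apply the inequalities of Doob, BDG and Hölder, and enlarge a general interval to grid points. This gives, for all $s<u$ and all $p$,

$$\bigl\|\operatorname{tr}(\langle N^\rho\rangle_u-\langle N^\rho\rangle_s)\bigr\|_p\le C_p(u-s+h+r^2).\tag{20}$$

Now let $\ell=t-s\ge h\vee r^2$, and put $\lambda=h+r\sqrt\ell$. Then $h+r^2\le\lambda\le2\ell$. Let $s'$ and $t'$ be the last grid points not after $s$ and $t$. Divide $[s',t']$ at grid points into at most $4\ell/\lambda$ intervals of length at most $2\lambda$. For a process $Y$, let $Q(Y)$ be the sum of the matrices $yy^T$, where $y$ runs through the increments of $Y$ over these intervals.

By (18) and (20), on each of these intervals the oscillation of $\bar X^\rho$ is $O(\sqrt\lambda)$ and the variation of its drift is $O(\lambda)$, in every $L^p$. By Itô's formula,

$$Q(\bar X^\rho)-\bigl(\langle N^\rho\rangle_{t'}-\langle N^\rho\rangle_{s'}\bigr)$$

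is therefore a sum of $O(\ell/\lambda)$ martingale differences of size $O(\lambda)$ and as many drift terms of size $O(\lambda^{3/2})$. By Burkholder's inequality its $L^p$ norm is at most $C_p\sqrt{\ell\lambda}$. The same argument, in the filtration of $S$, gives the same bound for $Q(X)-(t'-s')\Gamma$.

On $\Omega_r$ we have $|\bar X-X|\le C\Lambda r$ at all grid points. Hence

$$\|(Q(\bar X)-Q(X))1_{\Omega_r}\|_p\le C_p\,\frac\ell\lambda\,r\sqrt\lambda\le C_p\,r^{1/2}\ell^{3/4}.$$

By (20), replacing $s',t'$ by $s,t$ costs $O(\lambda)$. Altogether, for $\ell\ge h\vee r^2$,

$$\|(a_t-a_s)1_{\Omega_r}\|_p\le C_p\bigl(\sqrt{h\ell}+r^{1/2}\ell^{3/4}\bigr)\le C_p\bigl(h^\beta+r^{1/2}\bigr)\ell^{1-\beta}.\tag{21}$$

*Step 4: proof of (16).* Let $\varepsilon_0\le\varepsilon\le1$ and $u=\varepsilon_0/\varepsilon$. We may assume $u\le1/16$. Take $r=\varepsilon^2\sqrt u$. Since $1-\alpha>\beta\ge1/4$, we have $h\vee r^2\le u\ell_\varepsilon$. Choose $J$ with $\ell_\varepsilon/16\le2^{-J}<\ell_\varepsilon/8$, and put

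$$Z=\max_{0\le j\le J}\ \max_{0\le k<2^j}2^{j\alpha}\,|a_{(k+1)2^{-j}}-a_{k2^{-j}}|.$$

Choose $p\ge6$ with $p(1-\beta-\alpha)>1$. Summing the $p$-th powers of (21) gives

$$\|Z1_{\Omega_r}\|_p\le C(h^\beta+r^{1/2})\le C\varepsilon u^{1/4}.$$

Every interval $[s,t]$ is a union of at most two dyadic intervals of each level $j\le J$ and at most two pieces of intervals of level $J$. On such a piece the increment of $a$ has norm at most $2^{-J}+Z2^{-J\alpha}$, because $\langle M\rangle$ increases in the order of symmetric matrices. Thus

$$|a_t-a_s|\le(CZ/\varepsilon+1/4)\,\theta_\varepsilon(t-s).$$

So $\rho_\varepsilon\le1$ implies $Z\ge\varepsilon/C$. By Markov's inequality, (19) and $\delta\le u^2\varepsilon^2$,

$$\mathbf P\{\rho_\varepsilon\le1\}\le Cu^{p/4}+2u^{3/2}+Cu^{p/2}\le Cu^{3/2}.$$

*Step 5: return to prices.* For a continuous path $\omega$, let $x$ solve

$$x^i_t=\omega^i_t+\int_0^t(\mu_i+\nu_i)\bigl(s,F_i^{-1}(s,x^i_s)\bigr)\,ds,$$

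where the inverse is taken in the space variable. Let $\mathcal P(\omega)$ be the price path with components $\exp F_i^{-1}(t,x^i_t)$. By Gronwall's lemma, $\log\mathcal P$ is a non-anticipating Lipschitz map. By (18),

$$S=\mathcal P(W),\qquad\bar S=\mathcal P(N+R),\qquad R^i_t=\int_0^t\mu_i(s,\log\bar S^i_s)\,d(\langle N^i\rangle_s-s).$$

We bound $R$ by the method of Young (1936). Stop all processes at $\rho_\varepsilon$. On an interval of length $\ell\ge\ell_\varepsilon$, the oscillation of the integrand then has $L^4$ norm at most $C\sqrt\ell$. Freeze the integrand at the left endpoints of the dyadic intervals of level $j$, for all $j$ with $2^{-j}\ge\ell_\varepsilon$.

At level $0$ the integral is bounded by $C\varepsilon$. Passing from level $j$ to level $j+1$ changes it in $\|\cdot\|_4$ by at most

$$C\,2^j\,2^{-j/2}\,\varepsilon2^{-j\alpha}=C\varepsilon2^{-j\gamma}.$$

On each interval of the last level the integrator has variation at most $C\ell_\varepsilon$. So the remaining error is at most $C\ell_\varepsilon^{1/2}\le C\varepsilon$. Hence $\|R^{\rho_\varepsilon}\|_4\le C\varepsilon$.

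Take $\varepsilon_0,\dots,\varepsilon_J$ as in the proof of Corollary 1. By Hölder's inequality and (16),

$$\mathbf E\min\{1,\|R\|\}\le C\varepsilon_0+C\sum_{j=1}^J\varepsilon_j\,\mathbf P\{\rho_{\varepsilon_{j-1}}\le1\}^{3/4}+\mathbf P\{\rho_{\varepsilon_J}\le1\}\le C\varepsilon_0 .$$

Finally put $\Psi_t(\omega)=1+f_t(\mathcal P(\Gamma^{1/2}\omega))$. After division by a constant, this is a reward bounded by one. It is nonnegative, so the possibility of never stopping adds no value. Therefore

$$v_B(\Psi)=1+V_0,\qquad|v_M(\Psi)-1-\bar V_0|\le C\,\mathbf E\min\{1,\|R\|\}\le C\varepsilon_0 .$$

Corollary 1 completes the proof. $\square$

### 5.5 Proof of Theorem 3

In this proof $O(\kappa^m)$ denotes a process whose $\|\cdot\|_2$-norm is at most $C\kappa^m$. Put $g_t=\xi-\pi_t$ and $y_t=\kappa^2\chi(O_t)$. Then $|y|\le\kappa^2$ and

$$dy=\kappa\chi'(O)\,dB-p(O)\,dt.$$

Using (4), $d\bar B=dB-gu\,dt$ and the definition of $u$, we get

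$$\begin{aligned}\frac{\log\bar S-\log S}\sigma&=\int\kappa g\chi'(O)\,d\bar B-\int g\,p(O)\,dt+O(\kappa^2)\\&=\int g\,dy-\kappa\int g^2\chi'(O)u\,dt+O(\kappa^2).\end{aligned}$$

Integration by parts gives

$$\int g\,dy=gy+\int y\,d\pi+\kappa\int(1-\pi^2)\chi'(O)u\,dt,$$

and the first two terms on the right are $O(\kappa^2)$. With $k=1-\pi^2-g^2$ it follows that

$$\frac{\log\bar S-\log S}\sigma=\kappa\int k\,(\chi'p)(O)\,dt+O(\kappa^2).\tag{22}$$

The function $\chi'p$ is odd and decays exponentially. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(x)=-2e^{x^2}\int_x^\infty e^{-z^2}(\chi'p)(z)\,dz .$$

Then $\psi'$ is even and decays exponentially, $\psi$ is bounded, and $\psi''/2-x\psi'=\chi'p$. So

$$(\chi'p)(O)\,dt=\kappa^2\,d\psi(O)-\kappa\psi'(O)\,dB .$$

The process $k$ is bounded, and both $k$ and $B$ are Itô processes driven by $\bar B$ with uniformly bounded coefficients. Another integration by parts shows that the integral in (22) is $O(\kappa)$. Hence $\|\log\bar S-\log S\|_2\le C\kappa^2$. Since $\|S\|_2$ and $\|\bar S\|_2$ are bounded, the Cauchy-Schwarz inequality yields $\mathcal W(\bar S,S)\le C\kappa^2$.

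In the true model $P(t,S_t)$ is a martingale, so $V_0=P(0,s_0)$. In the model (4), $\xi$ is the sign of $\langle\log\bar S\rangle_{1/2}-\sigma^2/2$, and is thus known at time $1/2$. Exercise at time $1/2$ if $\xi=-1$, and at time $1$ otherwise.

On $\{\xi=1\}$ the squared volatility exceeds $\sigma^2$ by at least $2\sigma^2\kappa(1-\pi_t)\chi'(O_t)$. Also $P_{xx}>0$. Itô's formula therefore gives

$$\bar V_0\ge\mathbf EP(\tfrac12,\bar S_{1/2})+\kappa\sigma^2\int_{1/2}^{3/4}\mathbf E\Bigl\{1_{\{\xi=1\}}\,\bar S_t^2P_{xx}(t,\bar S_t)(1-\pi_t)\chi'(O_t)\Bigr\}\,dt .$$

The first term is at least $V_0-C\kappa^2$. The variables $\log\bar S_t$, $O_t$ and $\log(1-\pi_t)$ have second moments bounded uniformly in $t$ and $\kappa$. For the last one this follows from

$$d\log(1-\pi)=-(1+\pi)u\,dB-\tfrac12(1+\pi)^2u^2\,dt.$$

We have $\mathbf P\{\xi=1\}=1/2$. So for each $t\in[1/2,3/4]$ there is an event of probability at least $1/4$ on which $\xi=1$ and all three variables are bounded by a fixed constant. On this event the integrand is bounded below by a positive constant. Hence $\bar V_0-V_0\ge c\kappa-C\kappa^2$, which proves the assertion for small $\kappa$. $\square$
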